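\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dtv}{\mathrm{d}_{\mathrm{TV}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title{A quantitative characterization of the Markov chains satisfying Talagrand's inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

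\begin{abstract}
For an arbitrary Markov chain, we determine up to a universal factor the best constant with which Talagrand's convex distance inequality holds from every starting point. It is the first time $m$ at which, from every starting point, the maximal correlation between $X_m$ and $X_{2m}$ is at most $1/2$. The proof replaces coupling by an entropy estimate, and it applies to chains with infinite mixing time, such as Langevin algorithms.
\end{abstract}

\noindent
{\small {\bf Keywords:} Convex distance; Markov chains; Maximal correlation; Entropy method.}

\noindent
{\small {\bf AMS MSC 2020:} 60J05; 60E15.}

\section{Introduction}
This note identifies the Markov chains that satisfy Talagrand's convex distance inequality uniformly in their starting point, and finds the order of the best constant.
Let $X_1^n=(X_1,\ldots,X_n)$ be a vector of independent random variables in a Polish space $\sX$. McDiarmid's inequality \cite{mcdiarmid} gives Gaussian tails, with variance of order $\|c\|^2=\sum_jc_j^2$, to the functions $f$ such that
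\begin{equation}\label{eq:BD}
f(x)-f(y)\le\sum_{j=1}^nc_j\ind{x_j\ne y_j},\qquad x,y\in\sX^n .
\end{equation}
Talagrand's inequality \cite{talagrand95} allows the weights to depend on $x$. In terms of the convex distance
\[
d_T(x,A)=\sup_{c\in\R_+^n,\ \|c\|\le1}\ \inf_{y\in A}\ \sum_{j=1}^nc_j\ind{x_j\ne y_j},
\]
it asserts that, with $K=4$ and for every non-empty Borel set $A\subset\sX^n$,
\begin{equation}\label{eq:Tal}
\PP(X_1^n\in A)\ \E\big[\e^{d_T(X_1^n,A)^2/K}\big]\le1 .
\end{equation}
If \eqref{eq:BD} holds with weights $c(x)\in\R_+^n$ such that $\|c(x)\|\le\sigma$, then \eqref{eq:Tal}, applied to the level sets of $f$, gives $\PP(|f-\operatorname{median}f|\ge t)\le4\e^{-t^2/(K\sigma^2)}$. This is the source of dimension-free bounds for convex Lipschitz functions, norms of random matrices and many combinatorial functionals.

For Markov chains, the two inequalities have been understood to different degrees.
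Dedecker and Gou\"ezel \cite{DG} proved that an irreducible aperiodic stationary chain satisfies McDiarmid's inequality if and only if it is geometrically ergodic.
Havet, Lerasle, Moulines and Vernet \cite{HLMV} made the constant explicit, for starting points in a geometrically recurrent set. They were looking for a substitute for the mixing time, which governs the bound of \cite{paulin} but is usually infinite on an unbounded state space.
Inequality \eqref{eq:Tal} was extended by Marton \cite{marton} to contracting chains and by Samson \cite{samson} to uniformly ergodic chains, and $K$ can be taken proportional to the mixing time \cite{paulin}.
The extensions in \cite{DGW,wintenberger} go beyond uniform mixing by changing the metric, so they concern regular functions of the trajectory. For the Hamming metric, the condition of \cite{wintenberger} is again that of \cite{samson}.
Entropy factorization gives another route for particular measures, including Gaussian ones; see \cite{CS} and the references there.
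Geometric ergodicity is not sufficient: it leaves a factor $\log n$ in Bernstein-type bounds, and this factor cannot be removed \cite{adamczak}.
To our knowledge, no necessary and sufficient condition for \eqref{eq:Tal} was available.

We prove that \eqref{eq:Tal} holds for all $n$ and all starting points if and only if, for some $m\ge1$,
\begin{equation}\label{eq:criterion}
\sup_{x\in\sX}\ \sup_{g,h}\ \operatorname{Corr}_x\big(g(X_m),h(X_{2m})\big)<\frac1{\sqrt2}\,.
\end{equation}
The threshold $1/\sqrt2$ is the value taken by a random walk \cite{DKS}, and it is sharp.
The best $K$ is within a universal factor of the first $m$ for which the left-hand side of \eqref{eq:criterion} is at most $1/2$.
It is also within a universal factor of the best constant $B$ in the elementary inequality
\begin{equation}\label{eq:Bien}
\Var\Big(\sum_{j=1}^ng_j(X_j)\Big)\le B\sum_{j=1}^n\Var\big(g_j(X_j)\big).
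\end{equation}
Thus a variance bound for sums, valid from every starting point, already implies Talagrand's inequality.
We assume neither irreducibility, nor reversibility, nor the existence of an invariant probability.
Condition \eqref{eq:criterion} says that some power of the kernel satisfies a Bakry--\'Emery commutation inequality, and it can be checked for standard chains with infinite mixing time.

The main step is a modified logarithmic Sobolev inequality for the trajectory, deduced from $L^2$ information alone. It is restricted to functions with small increments, as in the work of Bobkov and Ledoux \cite{BL}. Following Lemma~1 of \cite{HLMV}, we compare $f$ with functions that ignore some coordinates, and never couple two trajectories. The passage from an entropy bound to \eqref{eq:Tal} is the self-bounding argument of Boucheron, Lugosi and Massart \cite{BLM}.

Section~\ref{sec:setting} contains the definitions and two lemmas. The characterization is proved in Section~\ref{sec:main}. Section~\ref{sec:cons} treats bounded differences and empirical processes, and Section~\ref{sec:ex} gives examples. Numerical constants are not optimized.

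\section{Notations and assumptions}\label{sec:setting}
Throughout, $P$ is a Markov kernel on the Polish space $\sX$. The chain $(X_k)_{k\ge0}$ with kernel $P$ and initial law $\xi$ has law $\PP_\xi$, and the subscript $x$ stands for $\xi=\delta_x$.
We write $X_a^b=(X_a,\ldots,X_b)$ and $\cF_k=\sigma(X_1^k)$, so that $\cF_0$ is trivial. A function $f$ on $\sX^n$ is identified with the random variable $f(X_1^n)$.

The entropy of a positive variable $G$ is $\Ent(G)=\E[G\log G]-\E[G]\log\E[G]$. If $Z$ is bounded and $\psi(\lambda)=\log\E[\e^{\lambda Z}]$, then $\psi(\lambda)/\lambda$ extends smoothly to $\lambda=0$ with value $\E[Z]$, and Herbst's identity reads
\begin{equation}\label{eq:Herbst}
\frac{\Ent(\e^{\lambda Z})}{\lambda^2\,\E[\e^{\lambda Z}]}=\frac{\mathrm d}{\mathrm d\lambda}\,\frac{\psi(\lambda)}\lambda\,.
\end{equation}

We fix a set $\Xi$ of initial laws that \emph{contains all the Dirac masses}. Let $K(\Xi)$ be the infimum of the numbers $K\ge1$ such that \eqref{eq:Tal} holds under $\PP_\xi$ for all $\xi\in\Xi$, all $n$ and all $A$. Define $B(\Xi)\ge1$ in the same way from \eqref{eq:Bien}, with bounded measurable $g_j$. The infimum of the empty set is $+\infty$.

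For $1\le j\le l$, the maximal correlation $\rho_\xi(j,l)$ between $X_j$ and $X_l$ is the smallest $\rho\in[0,1]$ such that
\[
\Var_\xi\big(P^{l-j}h(X_j)\big)\le\rho^2\Var_\xi\big(h(X_l)\big)
\]
for all bounded measurable $h$. By definition, $\rho_\xi(j,l)\le\rho_\xi(j,k)\rho_\xi(k,l)$ for $j\le k\le l$. The \emph{decorrelation time} is
\[
\tau=\tau(\Xi)=\inf\Big\{m\ge1:\ \sup_{\xi\in\Xi}\rho_\xi(m,2m)\le\tfrac12\Big\}.
\]
For $m\ge1$ and $\theta>0$, consider the following assumption.
\begin{description}
\item[{\bf H}$(m,\theta)$] For every $\xi\in\Xi$, $\rho_\xi(m,2m)^2\le\theta/(1+\theta)$.
\end{description}
When $\tau$ is finite, {\bf H}$(\tau,1/3)$ holds. Let $\Gamma_mh=P^m(h^2)-(P^mh)^2$. Since
$\Var_\xi(h(X_{2m}))=\Var_\xi(P^mh(X_m))+\xi P^m\Gamma_mh$, the assumption is equivalent to
\begin{equation}\label{eq:Hxi}
\Var_\xi\big(P^mh(X_m)\big)\le\theta\,\xi P^m\Gamma_mh
\end{equation}
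for all $\xi\in\Xi$ and all bounded $h$. For the Dirac masses, this is the pointwise commutation inequality
\begin{equation}\label{eq:BE}
\Gamma_m(P^mh)\le\theta\,P^m\Gamma_mh .
\end{equation}

\begin{lemma}\label{lem:decay}
Assume {\bf H}$(m,\theta)$ with $\theta<1$. For all $\xi\in\Xi$ and $j,k\ge1$,
\[
\rho_\xi\big(jm,(j+k)m\big)^2\le\theta^k .
\]
In particular, $\tau\le m\lceil\log4/\log(1/\theta)\rceil$.
\end{lemma}
\begin{proof}
Let $N=j+k$ and $h_i=P^{(N-i)m}h$. Put $v_1=\Var_\xi(h_1(X_m))$ and $v_i=\xi P^{(i-1)m}\Gamma_mh_i$ for $2\le i\le N$. As $(h_i(X_{im}))_i$ is a martingale, $\Var_\xi(h_l(X_{lm}))=v_1+\cdots+v_l$. We have $v_i\le\theta v_{i+1}$, by \eqref{eq:Hxi} for $i=1$ and by \eqref{eq:BE} for $i\ge2$. Hence
\[
\sum_{i=1}^jv_i\le\theta^k\sum_{i=1}^jv_{i+k}\le\theta^k\Var_\xi\big(h(X_{Nm})\big).
\]
The last claim follows by taking $j=k$.
\end{proof}

The next lemma is the core of the argument. It bounds the effect of an exponential tilt of the whole trajectory on the law of the first variable. The tilt may have a very large range; only its local increments are restricted. Let
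\[
\cK=\{1,3,7,15,\ldots\}
\]
be the orbit of $1$ under $k\mapsto2k+1$.

\begin{lemma}\label{lem:key}
Let $(Y_k)_{k\ge1}$ be a Markov chain such that, for all $k\in\cK$ and all bounded measurable $h$,
\begin{equation}\label{eq:Ymix}
\Var\big(\E[h(Y_{2k+1})\mid Y_k]\big)\le81^{-2k}\Var\big(h(Y_{2k+1})\big).
\end{equation}
Let $\varphi$ be a bounded random variable. For $k\in\cK$, let $\varphi_k$ be measurable with respect to $\cG_k=\sigma(Y_l,\ l\ge2k+1)$ and such that $|\varphi-\varphi_k|\le k/3$ almost surely. Then
\[
\Ent\big(\E[\e^\varphi\mid Y_1]\big)\le\frac92\sum_{k\in\cK}3^{1-k}\,\E\big[\e^\varphi(\varphi-\varphi_k)^2\big].
\]
\end{lemma}
\begin{proof}
Adding the same constant to $\varphi$ and to all $\varphi_k$, we may assume that $G=\e^\varphi$ has mean $1$. Set
\[
q_k=\E[G\mid Y_k],\qquad a_k=\|q_k-1\|_2,\qquad D_k=\E[G(\varphi-\varphi_k)^2].
\]
We bound $a_k$ in terms of $a_{2k+1}$. Fix $k\in\cK$ and let
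\[
\bar G=\E[G\mid\cG_k],\qquad\bar q=\E[\bar G\mid Y_k],\qquad R=\E\big[(G-\bar G)^2/\bar G\mid Y_k\big].
\]
Conditioning the inequality $\e^{\varphi_k}\le\e^{k/3}G$ on $\cG_k$ gives $\e^{\varphi_k}\le\e^{k/3}\bar G$. As $\e^{2/3}\le2$, it follows that $G\le2^k\bar G$, and so
\begin{equation}\label{eq:dom}
0\le q_k\le2^k\bar q .
\end{equation}
The conditional mean minimizes the conditional quadratic error, and $4\sinh^2(s/2)\le s^2\e^{|s|}$ for all real $s$. Therefore
\begin{align}
\E[R]&\le\E\Big[\frac{(G-\e^{\varphi_k})^2}{\bar G}\Big]\le\e^{k/3}\,\E\Big[\frac{(G-\e^{\varphi_k})^2}{\e^{\varphi_k}}\Big]\notag\\
&=\e^{k/3}\,\E\Big[4G\sinh^2\Big(\frac{\varphi-\varphi_k}2\Big)\Big]\le2^kD_k .\label{eq:R}
\end{align}
Since $\bar G$ is $\cG_k$-measurable, the Markov property gives $\E[\bar G\mid Y_k,Y_{2k+1}]=\E[\bar G\mid Y_{2k+1}]=q_{2k+1}$. Thus $\bar q=\E[q_{2k+1}\mid Y_k]$ and, by \eqref{eq:Ymix},
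\begin{equation}\label{eq:qbar}
\|\bar q-1\|_2\le81^{-k}a_{2k+1}.
\end{equation}
By the conditional Cauchy--Schwarz inequality, $(q_k-\bar q)^2\le\bar qR$. On the event $\{\bar q\le2\}$, this gives $|q_k-1|\le\sqrt{2R}+|\bar q-1|$. On the event $\{\bar q>2\}$, \eqref{eq:dom} gives $|q_k-1|\le2^k\bar q\le2^{k+1}(\bar q-1)$. In both cases,
\[
|q_k-1|\le\sqrt{2R}+2^{k+1}|\bar q-1| .
\]
Taking $L^2$ norms and using \eqref{eq:R} and \eqref{eq:qbar},
\[
a_k\le2^{(k+1)/2}\sqrt{D_k}+(4/81)^ka_{2k+1}.
\]
Multiply by $w_k=18^{-(k-1)/2}\le1$. Since $(4/81)^k\le18^{-k}=w_{2k+1}$,
\[
w_ka_k\le2\cdot3^{1-k}\sqrt{D_k}+w_{2k+1}a_{2k+1}.
\]
The sequence $(a_k)$ is bounded because $G$ is bounded. Summing over $k\in\cK$ therefore yields $a_1\le2\sum_{k\in\cK}3^{1-k}\sqrt{D_k}$. As $\sum_{k\in\cK}3^{1-k}\le9/8$, the Cauchy--Schwarz inequality gives $a_1^2\le\frac92\sum_{k\in\cK}3^{1-k}D_k$. Finally, $\Ent(q_1)\le\E[q_1(q_1-1)]=a_1^2$.
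\end{proof}

\section{Main result}\label{sec:main}
The decorrelation time determines both $K(\Xi)$ and $B(\Xi)$.

\begin{theorem}\label{thm:main}
For every Markov kernel on a Polish space and every set $\Xi$ of initial laws containing the Dirac masses,
\[
\frac{\tau}{2500}\le K(\Xi)\le2500\,\tau\qquad\text{and}\qquad\frac\tau4\le B(\Xi)\le7\,\tau .
\]
These quantities are finite if and only if $\sup_{\xi\in\Xi}\rho_\xi(m,2m)<1/\sqrt2$ for some $m\ge1$. In that case, for all $\xi\in\Xi$, $n\ge1$ and non-empty Borel sets $A\subset\sX^n$,
\[
\PP_\xi(X_1^n\in A)\ \E_\xi\bigg[\exp\bigg(\frac{d_T(X_1^n,A)^2}{2500\,\tau}\bigg)\bigg]\le1 .
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The criterion for $\tau<\infty$ follows from Lemma~\ref{lem:decay}. The inequalities are proved in four facts. In Facts 1 and 2 we assume $\tau<\infty$. Let $\ell=8\tau$ and, for integers $0\le i<n/\ell$ and $k\in\cK$, define the interval
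\[
I(i,k)=\{i\ell+1,\ldots,(i+2k)\ell\}\cap\{1,\ldots,n\}.
\]
It has at most $16k\tau$ elements. For fixed $k$, each index belongs to at most $2k$ of these intervals.

\medskip\noindent
{\bf Fact 1.} \emph{Let $\xi\in\Xi$ and let $f:\sX^n\to\R$ be bounded and measurable. For each interval $I\subset\{1,\ldots,n\}$, let $f_I$ be a measurable function that does not depend on $(x_j)_{j\in I}$ and satisfies $|f-f_I|\le|I|/(48\tau)$, $\PP_\xi$-almost surely. Then}
\begin{equation}\label{eq:LS1}
\Ent_\xi(\e^f)\le\frac92\sum_{k\in\cK}3^{1-k}\sum_{0\le i<n/\ell}\E_\xi\big[\e^f(f-f_{I(i,k)})^2\big].
\end{equation}
\emph{Suppose in addition that $|f(x)-f_I(x)|\le\sum_{j\in I}c_j(x)$ for all $x$ and $I$, where $\|c(x)\|^2\le v(x)$ and $v$ is measurable. Then}
\begin{equation}\label{eq:LS2}
\Ent_\xi(\e^f)\le300\,\tau\,\E_\xi[v\,\e^f].
\end{equation}
\begin{proof}[Proof of Fact 1.]
Let $G_i=\E_\xi[\e^f\mid\cF_{i\ell}]$. By telescoping,
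\begin{equation}\label{eq:chain}
\Ent_\xi(\e^f)=\sum_{0\le i<n/\ell}\E_\xi\big[\Ent_\xi(G_{i+1}\mid\cF_{i\ell})\big],
\end{equation}
where $\Ent_\xi(\cdot\mid\cF_{i\ell})$ is the entropy under the conditional law. Fix $i$ and condition on $\cF_{i\ell}$. The variables $\tilde X_l=X_{i\ell+l}$, $l\ge1$, are then distributed as $(X_l)_{l\ge1}$ under $\PP_\mu$, with $\mu=\xi$ if $i=0$ and $\mu=\delta_{X_{i\ell}}$ otherwise. In both cases $\mu\in\Xi$.

The blocks $Y_k=\tilde X_{(k-1)\ell+1}^{k\ell}$ form a Markov chain. For a bounded $h$, put $\tilde h(x)=\E_x[h(X_1^\ell)]$. Under the conditional law, $\E[h(Y_{2k+1})\mid Y_k]=P^{k\ell}\tilde h(\tilde X_{k\ell})$. By Lemma~\ref{lem:decay} with $(m,\theta)=(\tau,1/3)$, the variance of this variable is at most
\[
3^{-8k}\Var\big(\tilde h(\tilde X_{2k\ell})\big)\le81^{-2k}\Var\big(h(Y_{2k+1})\big).
\]
So \eqref{eq:Ymix} holds. Once the past is fixed, $f_{I(i,k)}$ is a function of $(Y_l)_{l\ge2k+1}$ and $|f-f_{I(i,k)}|\le k/3$. Lemma~\ref{lem:key}, with $\varphi=f$ and $\varphi_k=f_{I(i,k)}$, bounds the conditional entropy in \eqref{eq:chain}. This proves \eqref{eq:LS1}.

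Under the additional assumption, the Cauchy--Schwarz inequality gives
\[
\sum_i(f-f_{I(i,k)})^2\le16k\tau\sum_i\sum_{j\in I(i,k)}c_j^2\le32k^2\tau\,v .
\]
As $\sum_{k\in\cK}k^23^{1-k}\le2.07$ and $144\times2.07\le300$, \eqref{eq:LS2} follows.
\end{proof}

\noindent
{\bf Fact 2.} \emph{Inequality \eqref{eq:Tal} holds under every $\PP_\xi$, $\xi\in\Xi$, with $K=2448\,\tau$.}
\begin{proof}[Proof of Fact 2.]
The value of $d_T(x,A)$ is determined by the list of sets $J$ such that $(x_j)_{j\in J}$ lies in the projection of $A$ on $\sX^J$. Hence $d_T(\cdot,A)$ is universally measurable, and it is Borel when $A$ is compact. It increases when $A$ shrinks, so by inner regularity we may assume that $A$ is compact and has positive probability.

Let $C(x)\subset[0,1]^n$ be the convex hull of the vectors $(\ind{x_j\ne y_j})_{j\le n}$, $y\in A$. By the minimax theorem, $d_T(x,A)=\min_{u\in C(x)}\|u\|$. Let $u^*=u^*(x)$ be the minimizer, and set
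\[
f(x)=d_T(x,A)^2=\|u^*\|^2,\qquad f_I(x)=\min_{u\in C(x)}\sum_{j\notin I}u_j^2 .
\]
The function $f_I$ is the squared convex distance between the projections of $x$ and of $A$ on the coordinates outside $I$. So it is Borel and does not depend on $(x_j)_{j\in I}$. Clearly $0\le f-f_I\le|I|$. Every $u\in C(x)$ satisfies $\langle u,u^*\rangle\ge\|u^*\|^2$, whence
\[
\sum_{j\notin I}u_j^2\ge\sum_{j\notin I}\big(2u_ju_j^*-(u_j^*)^2\big)\ge2\langle u,u^*\rangle-2\sum_{j\in I}u_j^*-\|u^*\|^2\ge f(x)-2\sum_{j\in I}u_j^* .
\]
Thus $f-f_I\le2\sum_{j\in I}u_j^*$. For $|\lambda|\le1/(48\tau)$, apply \eqref{eq:LS2} to $\lambda f$, with $c=2|\lambda|u^*$ and $v=4\lambda^2f$:
\[
\Ent_\xi(\e^{\lambda f})\le1200\,\tau\lambda^2\,\E_\xi[f\e^{\lambda f}].
\]
Let $\psi(\lambda)=\log\E_\xi[\e^{\lambda f}]$. By \eqref{eq:Herbst}, the function $\lambda\mapsto(1/\lambda-1200\tau)\psi(\lambda)$ is non-increasing on $[-1/(48\tau),1/(48\tau)]$. Comparing its values at $1/(2448\tau)$ and at $-1/(48\tau)$, and dividing by $1248\tau$,
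\[
\psi\Big(\frac1{2448\tau}\Big)\le-\psi\Big(-\frac1{48\tau}\Big)\le-\log\PP_\xi(X_1^n\in A).
\]
The last inequality holds because $f$ vanishes on $A$.
\end{proof}

\noindent
{\bf Fact 3.} \emph{Let $\xi$ be any initial law under which \eqref{eq:Tal} holds for all $n$ and $A$, with some $K\ge1$. Let $m=\lfloor3K\rfloor$. Then $\rho_\xi(j,j+m)^2\le1-1/471$ for all $j\ge1$.}
\begin{proof}[Proof of Fact 3.]
Fix a bounded $h$ and consider the martingale $M_i=P^{j+m-i}h(X_i)$, $j\le i\le j+m$. Let $U=\min_iM_i$, $V=\max_iM_i$ and $W=V-U$. These are functions of $X_1^{j+m}$.

For any real $s$, a path in $\{U>s\}$ differs from every path in $A=\{V\le s\}$ at each of the times $j,\ldots,j+m$. Its squared convex distance to $A$ is therefore at least $m+1>3K$. By \eqref{eq:Tal}, $\PP_\xi(V\le s)\big(1+(\e^3-1)\PP_\xi(U>s)\big)\le1$, so
\[
16\,\PP_\xi(V\le s)\,\PP_\xi(U>s)\le\PP_\xi(V>s).
\]
Choose $s_0$ with $\PP_\xi(V\le s_0)\ge1/4$ and $\PP_\xi(V\ge s_0)\ge3/4$. For $s\ge s_0$ we get $\PP_\xi(U>s)\le\PP_\xi(V>s)/4$. Integration against $2(s-s_0)\,\mathrm ds$ gives $\|(U-s_0)_+\|_2\le\frac12\|(V-s_0)_+\|_2$. Since $(V-s_0)_+\le(U-s_0)_++W$,
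\[
\|(V-s_0)_+\|_2\le2\|W\|_2 .
\]
The same argument for $-h$ provides $s_1$ with $\PP_\xi(U\le s_1)\ge3/4$ and $\|(s_1-U)_+\|_2\le2\|W\|_2$. With probability at least $1/2$ we have $W\ge s_0-s_1$, so $(s_0-s_1)_+\le\sqrt2\,\|W\|_2$. Moreover,
\[
|M_j-s_0|\le(V-s_0)_++(s_1-U)_++(s_0-s_1)_+ .
\]
Hence $\Var_\xi(M_j)\le(4+\sqrt2)^2\|W\|_2^2$. As $W\le2\max_i|M_i-M_j|$, Doob's inequality gives $\|W\|_2\le4\|M_{j+m}-M_j\|_2$. Therefore
\[
\Var_\xi(M_j)\le470\,\big(\Var_\xi(M_{j+m})-\Var_\xi(M_j)\big),
\]
which is the claim.
\end{proof}

\noindent
{\bf Fact 4.} $\tau/4\le B(\Xi)\le7\tau$.
\begin{proof}[Proof of Fact 4.]
Assume $\tau<\infty$. If $k=\lfloor(l-j)/\tau\rfloor\ge1$, the interval $[j,l]$ contains at least $k$ multiples of $\tau$. By Lemma~\ref{lem:decay} and submultiplicativity, $\rho_\xi(j,l)\le3^{-(k-1)/2}$. The absolute values in each row of the correlation matrix of the variables $g_j(X_j)$ thus add up to at most $2\tau(1+\sum_{k\ge0}3^{-k/2})\le7\tau$. This bounds the norm of the matrix and gives \eqref{eq:Bien} with $B=7\tau$.

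Conversely, assume \eqref{eq:Bien} with some $B\ge1$, and let $M_i=P^{2m-i}h(X_i)$ for $m\le i\le2m$. The conditional expectation of $\sum_iM_i$ given $X_m$ is $(m+1)M_m$, so
\[
(m+1)^2\Var_\xi(M_m)\le\Var_\xi\Big(\sum_{i=m}^{2m}M_i\Big)\le B(m+1)\Var_\xi(M_{2m}).
\]
For $m=\lfloor4B\rfloor$, this gives $\rho_\xi(m,2m)\le1/2$.
\end{proof}

Fact 2 gives the upper bound on $K(\Xi)$ and the last assertion of the theorem. If \eqref{eq:Tal} holds on $\Xi$ with constant $K\ge1$ and $m=\lfloor3K\rfloor$, then Fact 3 and submultiplicativity give $\rho_\xi(700m,1400m)^2\le\e^{-700/471}\le1/4$ for all $\xi\in\Xi$. Hence $\tau\le2100K$. Together with Fact 4, this proves the theorem.
\end{proof}

\begin{remark}\label{rem:stat}
The theorem covers the stationary regime of ergodic chains. Suppose that $\tau<\infty$, that $\pi$ is invariant, and that $\delta_xP^n\to\pi$ in total variation for some $x$. Letting $j\to\infty$ in Lemma~\ref{lem:decay}, for each fixed $h$, gives $\rho_\pi(\tau,2\tau)^2\le1/3$. So $\Xi\cup\{\pi\}$ satisfies {\bf H}$(\tau,1/2)$, and adding $\pi$ to $\Xi$ at most doubles $\tau$. Inhomogeneous chains are covered by including time in the state.
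\end{remark}

\begin{remark}
The lower bound on $K(\Xi)$ uses Talagrand's inequality in its original form \eqref{eq:Tal}, with right-hand side equal to $1$. The upper bound uses the Dirac masses, through \eqref{eq:chain}. For one initial law taken alone, Fact 3 gives a necessary condition, but we do not obtain a characterization.
\end{remark}

\section{Consequences}\label{sec:cons}
In this section $\tau<\infty$ and $\xi\in\Xi$. First, $\tau$ can replace the mixing time in McDiarmid's inequality, with no restriction on the starting point.

\begin{corollary}\label{cor:McD}
If a measurable $f$ satisfies \eqref{eq:BD} with fixed weights $c\in\R_+^n$, then, for all $t>0$,
\[
\PP_\xi\big(f-\E_\xi[f]>t\big)\le\exp\Big(-\frac{t^2}{1200\,\tau\|c\|^2}\Big).
\]
\end{corollary}
\begin{proof}
We remove the large weights as in \cite{DG,HLMV}. Let $J=\{j:c_j>1/(48\tau)\}$, and obtain $\tilde f$ from $f$ by freezing the coordinates in $J$ at a fixed point. Then $|f-\tilde f|\le48\tau\sum_{j\in J}c_j^2$. Define $\tilde f_I$ by also freezing the coordinates in $I$. Applying \eqref{eq:LS2} to $\lambda\tilde f$ for $0<\lambda\le1$ and integrating \eqref{eq:Herbst}, we get $\log\E_\xi[\e^{\tilde f-\E_\xi\tilde f}]\le300\tau\sum_{j\notin J}c_j^2$. Hence $\log\E_\xi[\e^{f-\E_\xi f}]\le300\tau\|c\|^2$. Apply this to $sf$ with $s=t/(600\tau\|c\|^2)$ and use Markov's inequality.
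\end{proof}

Second, Talagrand's inequality for empirical processes \cite{talagrand96} holds in Bernstein form, with his variance term and without a factor $\log n$. The last step of the proof is the decoupling argument of \cite{massart}.

\begin{corollary}\label{cor:emp}
Let $\mathcal H$ be a countable class of measurable functions from $\sX$ to $[-1,1]$. Let
\[
Z=\sup_{g\in\mathcal H}\sum_{j=1}^ng(X_j),\qquad W=\sup_{g\in\mathcal H}\sum_{j=1}^ng(X_j)^2,\qquad w=\E_\xi[W].
\]
Then, for all $t>0$,
\[
\PP_\xi\big(|Z-\E_\xi[Z]|>t\big)\le2\exp\Big(-\frac{t^2}{4\cdot10^4\,\tau\,(w+t)}\Big).
\]
\end{corollary}
\begin{proof}
We omit the subscript $\xi$. It suffices to prove that
\begin{equation}\label{eq:LapZ}
\log\E\big[\e^{\lambda(Z-\E Z)}\big]\le10^4\tau w\lambda^2\qquad\text{for }|\lambda|\le1/(4000\tau),
\end{equation}
and to choose $\lambda=\pm t/(2\cdot10^4\tau(w+t))$. By approximation, we may assume that $\mathcal H$ is finite.

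For an interval $I$, let $X'$ be obtained from $X=X_1^n$ by redrawing $X_I$ from its conditional law given $X_{I^c}$. Let $Z'=Z(X')$ and $Z_I=\E[Z\mid X_{I^c}]=\E[Z'\mid X]$. We have $|Z-Z'|\le2|I|$, so \eqref{eq:LS1} applies to $\lambda Z$ and the functions $\lambda Z_I$. For $I=I(i,k)$, we have $|\lambda(Z-Z')|\le k/100$. By Jensen's inequality and the exchangeability of $(X,X')$,
\[
\E[\e^{\lambda Z}(Z-Z_I)^2]\le\E\big[(\e^{\lambda Z}+\e^{\lambda Z'})(Z-Z')_+^2\big]\le(1+\e^{k/100})\,\E\big[\e^{\lambda Z}\Delta_I\big],
\]
where $\Delta_I=\E[(Z-Z')_+^2\mid X]$. On the event that a given $g\in\mathcal H$ attains the supremum $Z$,
\[
\Delta_I\le2|I|\sum_{j\in I}\Big(g(X_j)^2+\E[g(X_j)^2\mid X_{I^c}]\Big).
\]
Fix $k$ and group the intervals $I(i,k)$ according to the residue $r$ of $i$ modulo $2k+1$. Within a group they are disjoint and not adjacent. Let $S_r$ be the complement of their union. The conditional law of $X_I$ given $X_{I^c}$ depends only on the neighbours of $I$, which lie in $S_r$. So $X_{I^c}$ can be replaced by $X_{S_r}$ in the last display. Summing,
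\[
\sum_i\Delta_{I(i,k)}\le32k\tau\sum_{r=0}^{2k}\big(W+\E[W\mid X_{S_r}]\big).
\]
The last sum consists of at most $6k$ conditional expectations of $W$, counting $W$ itself as one. Since $\frac92\cdot192\sum_{k\in\cK}k^23^{1-k}(1+\e^{k/100})\le4000$, \eqref{eq:LS1} gives
\begin{equation}\label{eq:EntZ}
\Ent(\e^{\lambda Z})\le4000\,\tau\lambda^2\,\E[\widetilde W\e^{\lambda Z}],
\end{equation}
where $\widetilde W$ is a convex combination of conditional expectations of $W$.

Next, let $W_I=\sup_g\sum_{j\notin I}g(X_j)^2$. If $g$ attains $W$, then $0\le W-W_I\le\sum_{j\in I}g(X_j)^2$ and $\sum_jg(X_j)^4\le W$. By \eqref{eq:LS2}, $\Ent(\e^{sW})\le300\tau s^2\E[W\e^{sW}]$ for $0<s\le1/(48\tau)$. By \eqref{eq:Herbst}, $(1/s-300\tau)\log\E[\e^{sW}]\le w$ on this range. For $s=1/(600\tau)$, Jensen's inequality then gives $\log\E[\e^{s\widetilde W}]\le\log\E[\e^{sW}]\le2sw$.

The variational inequality $\E[GY]\le\Ent(G)+\E[G]\log\E[\e^Y]$, with $G=\e^{\lambda Z}$ and $Y=s\widetilde W$, yields
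\[
\E[\widetilde W\e^{\lambda Z}]\le600\tau\Ent(\e^{\lambda Z})+2w\,\E[\e^{\lambda Z}].
\]
Insert this in \eqref{eq:EntZ}. As $4000\cdot600\,\tau^2\lambda^2\le0.15$, we obtain $\Ent(\e^{\lambda Z})\le10^4\tau w\lambda^2\E[\e^{\lambda Z}]$. Integrating \eqref{eq:Herbst} proves \eqref{eq:LapZ}.
\end{proof}

\section{Examples}\label{sec:ex}
Uniform ergodicity is the case where $\Xi$ is as large as possible, so Theorem~\ref{thm:main} recovers the convex distance inequalities for Markov chains of \cite{marton,samson}, up to numerical constants. Let $\Delta(m)=\sup_{x,y}\dtv(\delta_xP^m,\delta_yP^m)$ and $t_{\mathrm{mix}}=\inf\{m\ge1:\Delta(m)\le1/2\}$.

\begin{proposition}
If $\Xi$ is the set of all probability measures, then $t_{\mathrm{mix}}/2\le\tau\le3t_{\mathrm{mix}}$.
\end{proposition}
\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\big(P^mh(x)-P^mh(y)\big)^2\le2\Delta(m)\big(P^m(h^2)(x)+P^m(h^2)(y)\big).
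\]
Take $h$ centered under $\xi P^{2m}$ and integrate in $x$ and $y$ against $\xi P^m$. This gives $\rho_\xi(m,2m)^2\le2\Delta(m)$, and $\Delta(3t_{\mathrm{mix}})\le1/8$. Conversely, let $\xi=(\delta_x+\delta_y)/2$ and $|h|\le1$. Then $\frac14(P^{2m}h(x)-P^{2m}h(y))^2\le\Var_\xi(P^mh(X_m))\le\rho_\xi(m,2m)^2$. Hence $\Delta(2\tau)\le1/2$.
\end{proof}

From now on, $\Xi$ is the set of Dirac masses. The following chains may have infinite mixing time.

\begin{proposition}\label{prop:BE}
Let $P=P_\eta$, where $\eta>0$ and $(P_t)_{t\ge0}$ is a Markov semigroup with carr\'e du champ $\Gamma$. Let $\mathcal A$ be a class of bounded functions, stable under the semigroup and dense in $L^2(\mu)$ for every probability $\mu$. Assume that there are $C\ge1$ and $\kappa>0$ such that, for all $h\in\mathcal A$ and $t\ge0$,
\[
P_t(h^2)-(P_th)^2=2\int_0^tP_s\Gamma(P_{t-s}h)\,\mathrm ds,\qquad\Gamma(P_th)\le C\e^{-2\kappa t}P_t\Gamma(h).
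\]
Then $\tau\le\lceil\log(3C)/(2\kappa\eta)\rceil$.
\end{proposition}
\begin{proof}
For $t=m\eta$ and $h\in\mathcal A$,
\[
\Gamma_m(P^mh)=2\int_0^tP_s\Gamma(P_tP_{t-s}h)\,\mathrm ds\le C\e^{-2\kappa t}P^m\Gamma_mh .
\]
At each point $x$, this extends to all bounded $h$ by density in $L^2(\delta_xP^{2m})$. So \eqref{eq:BE} holds with $\theta=1/3$ as soon as $C\e^{-2\kappa m\eta}\le1/3$.
\end{proof}

The first assumption is the usual variance formula. For $C=1$, the second is the Bakry--\'Emery curvature condition $CD(\kappa,\infty)$; see \cite{BGL}. The next result needs no curvature, and not even continuity of the dynamics.

\begin{proposition}\label{prop:AR}
Let $X_{k+1}=F(X_k)+\zeta_{k+1}$ in $\R^d$, with independent standard Gaussian vectors $\zeta_k$. Assume that $F$ is measurable and that, for some $a\in(0,1)$ and $b\ge0$,
\[
\|F(y)-F(z)\|\le a\|y-z\|+b,\qquad y,z\in\R^d .
\]
Then $\tau<\infty$. If $b=0$, then $\tau\le\lceil1/(1-a)\rceil$ in every dimension.
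\end{proposition}
\begin{proof}
Suppose first that $b=0$. For bounded $h$, let $H(u)=\E[h(u+\zeta_1)]$. Then $\nabla H(u)=\E[\zeta_1h(u+\zeta_1)]$, so $\|\nabla H(u)\|^2\le\Var(h(u+\zeta_1))$ by Bessel's inequality. Thus $Ph=H\circ F$ is Lipschitz and $\|\nabla Ph\|^2\le a^2\Gamma_1h$ almost everywhere. By the Gaussian Poincar\'e inequality,
\[
\Gamma_1(Ph)\le P\|\nabla Ph\|^2\le a^2P\Gamma_1h .
\]
This is {\bf H}$(1,a^2)$, and Lemma~\ref{lem:decay} gives the bound on $\tau$.

For general $b$, we first bound the total variation distance, following \cite{HM}. Run two copies of the chain from $y$ and $z$, coupling their Gaussian transitions maximally at each step. Let $D$ be their current distance and $D'$ the next one. Put $b'=b+2\sqrt d$ and $R=2b'/(1-a)$. Given the current states, $\E[D']\le aD+b'$, and $D'=0$ if $D=0$. If $D\le R$, then $D'=0$ with probability at least some fixed $p>0$. Let $\varepsilon=p/(2b')$. The conditional mean of $\ind{D'>0}+\varepsilon D'$ is at most $1-p/2+a\varepsilon D$ if $D\le R$, and at most $1+\frac{1+a}2\varepsilon D$ if $D>R$. So it is at most $\gamma(\ind{D>0}+\varepsilon D)$ for some fixed $\gamma<1$, and
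\[
\dtv(\delta_yP^m,\delta_zP^m)\le\gamma^m(1+\varepsilon\|y-z\|).
\]

Next, drive the two copies by the same noise for $m-1$ steps. This writes $\delta_yP^m$ and $\delta_zP^m$ as mixtures, with a common mixing variable, of standard Gaussian laws whose means are at distance at most $\delta=a^m\|y-z\|+b_*$, where $b_*=b/(1-a)$. Let $r$ be the density of $\delta_yP^m$ with respect to $\delta_zP^m$. By joint convexity of $(s,t)\mapsto s^3/t^2$, we have $\delta_zP^m(r^3)\le\e^{3\delta^2}$. The Cauchy--Schwarz inequality and $|r-1|^3\le r^3+1$ give
\[
\chi_m(y,z):=\delta_zP^m\big((r-1)^2\big)\le2\gamma^{m/2}(1+\varepsilon\|y-z\|)^{1/2}\,\e^{3a^{2m}\|y-z\|^2+3b_*^2}.
\]

Finally, fix $x$ and a bounded $h$ with $\E_x[h(X_{2m})]=0$. Let $x_m$ be the $m$-th iterate of $x$ under $F$. Under $\PP_x$, $\|X_m-x_m\|$ is stochastically dominated by $S=b_*+\sum_{i\ge1}a^{i-1}\|\zeta_i\|$, and $\E[\e^{\alpha S^2}]<\infty$ for some $\alpha>0$. By Markov's inequality, applied twice, there is a point $z$ with $\|z-x_m\|\le3\E[S]$ and $P^m(h^2)(z)\le3\Var_x(h(X_{2m}))$. Since $(P^mh(y)-P^mh(z))^2\le\chi_m(y,z)P^m(h^2)(z)$, we get, with $S'=S+3\E[S]$,
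\[
\rho_x(m,2m)^2\le6\gamma^{m/2}\,\E\Big[(1+\varepsilon S')^{1/2}\,\e^{3a^{2m}S'^2+3b_*^2}\Big].
\]
The right-hand side does not depend on $x$ and tends to $0$ as $m\to\infty$.
\end{proof}

\begin{remark}
After rescaling, Proposition~\ref{prop:AR} applies to the Langevin algorithm
\[
X_{k+1}=X_k-\eta\nabla U(X_k)+\sqrt{2\eta}\,\zeta_{k+1}.
\]
If $0<\kappa\,\mathrm{Id}\le\nabla^2U\le L\,\mathrm{Id}$ and $\eta<1/L$, then $\tau\le\lceil1/(\kappa\eta)\rceil$. Theorem~\ref{thm:main} and its corollaries then hold for arbitrary measurable observables, with constants free of the dimension and of the starting point. If a function with bounded gradient is added to $U$, convexity may be lost, but $\tau$ remains finite.
\end{remark}

\begin{remark}
We end with three chains for which Talagrand's inequality fails.
\begin{enumerate}
\item For the Gaussian random walk, the first part of the last proof gives {\bf H}$(1,1)$. Linear functions show that $\rho_x(m,2m)\ge1/\sqrt2$ for all $m$, so $K(\Xi)=\infty$. The strict inequality in \eqref{eq:criterion} therefore cannot be relaxed.
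\item The reflected nearest-neighbour walk on $\mathbb N$ with negative drift, made lazy, is reversible and has a spectral gap. Started from $x>2m$, it is a random walk up to time $2m$. So $K(\Xi)=\infty$ again.
\item Attach to a state $o$ one deterministic loop of each length $l\ge1$, and let the chain choose the loop of length $l$ with probability $2^{-l}$ at each visit to $o$. This is a variant of an example in \cite{adamczak}. The chain is geometrically ergodic, so McDiarmid's inequality holds under $\PP_o$ by \cite{DG,HLMV}. However, $X_j$ is at the first position of a given long loop exactly when $X_{j+m}$ is at its $(m+1)$-th position. Thus $\rho_o(j,j+m)=1$ for all $j,m\ge1$. By Fact 3, \eqref{eq:Tal} fails even under the single law $\PP_o$.
\end{enumerate}
\end{remark}

\end{document}
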